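# Pretraining Finds the Statistician: Gradient Descent Provably Learns Bayes-Optimal In-Context Algorithm Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can be *constructed* to choose its learning algorithm in context, and the construction can be nearly Bayes-optimal (Bai et al., 2023). We prove that *training* finds such a transformer. We study deep nonlinear attention networks with the layout of the known in-context gradient descent constructions, trained on labels alone from a random initialization.

Our main result concerns the proportional regime, where the context length $N$ is comparable to the dimension $d$. Prompts come from an unlabeled mixture of regression tasks with different smooth log-concave noise laws, and possibly a classification task. The pretrained network comes within $\varepsilon$ of the Bayes risk on every task simultaneously, although the optimal algorithm differs between tasks. This holds for end-to-end gradient flow at a depth independent of $d$, and for a looped network after $O_\varepsilon(d^2)$ steps of SGD with truncated backpropagation. For mixed Gaussian noise levels, polynomial-time SGD attains excess risk $O(1/N)$, where the earlier bound was $O(N^{-1/3})$ for an exact empirical risk minimizer. These results follow from a principle valid for arbitrary priors: a layer that moves every estimate toward the Bayes estimate is also a descent direction for the pretraining loss.

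## 1 Introduction

Transformers trained on synthetic prompts learn to solve new regression problems in context [12]. Bai et al. [4] gave a statistical theory of this in-context learning (ICL). They built transformers that run gradient descent on convex losses, and transformers that perform *in-context algorithm selection*, applying different algorithms to different prompts. Their main application is a transformer that is nearly Bayes-optimal for linear regression with mixed noise levels.

That theory assumes away optimization. Its pretraining guarantees concern a global minimizer of a non-convex loss, while its experiments obtain algorithm selection with a gradient method. The gap is widest when $N\asymp d$. There the task parameter cannot be estimated consistently, and reaching the Bayes risk requires the right loss and the right regularization for each prompt. We therefore ask:

> *Does gradient-based pretraining find a transformer that selects the optimal algorithm for each prompt?*

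We give a positive answer for the layout in which [4] implements gradient descent. The idea is to use such a construction as a test direction for the training dynamics. If the current output is far from Bayes-optimal, one more step of the right in-context algorithm would improve it, so the pretraining gradient cannot be small.

**Summary of contributions and paper outline.**

- For arbitrary priors, pretraining competes with convex M-estimators whose loss may depend on a summary statistic of the prompt (Section 3.1).
- The underlying convergence theorems cover end-to-end gradient flow and a polynomial-time SGD scheme. They assume nothing about the training trajectory (Section 3.2).
- Pretraining attains every individual Bayes risk on mixtures of log-concave regression and classification tasks (Section 4.1). The Bayes guarantee of [4] covered Gaussian noise only.
- For a continuum of Gaussian noise levels and an unknown prior covariance, polynomial-time SGD attains excess risk $O(1/N)$ (Section 4.2).

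**Scope.** Our queries read only a state shared by all tokens, and the first and last layers are fixed. We do not treat unrestricted softmax transformers. With equal learning rates, our depth bound for gradient flow is at least exponential in $1/\varepsilon$. The polynomial-time guarantee uses truncated backpropagation.

### 1.1 Related work

**Training dynamics of ICL.** Zhang, Frei and Bartlett [23] analyze one linear attention layer. Ahn et al. [2] describe critical points of deeper linear models, and Gatmiry et al. [13] prove convergence for looped linear transformers on noiseless regression. Zhang and Cao [22] train one softmax layer against a gradient descent teacher and then loop it. Vladymyrov et al. [21] observe experimentally that linear transformers adapt to mixed noise levels. Eppert et al. [10] study gradient flow for adaptive mean estimation. We know of no earlier proof that training attains the Bayes risk on a mixture of tasks in the proportional regime.

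**Deep residual networks.** The mean-field results [19, 11] give global optimality under conditions on the limit of the flow, and [11] holds $N$ and the token dimension fixed. Karan et al. [18] show that layerwise training of an unrolled message passing network recovers the Bayes denoisers for a single prior.

**Techniques.** Viewing a residual layer as a weak learner goes back at least to [16]. Our SGD analysis adapts the Perceptron and GLMtron arguments [20, 17]. Random depth with truncated backpropagation is used in practice [5, 14]. The equivalence between Bayes estimation and optimally tuned convex M-estimation is known in substance [8, 1, 3]; see [6] for the Bayes risks. We prove the form we need by the cavity method, using Gaussianity of random projections [9] and overlap concentration for log-concave measures (cf. [7]).

## 2 Preliminaries

The activation $\sigma$ is ReLU or softplus, $\log(1+e^t)$. Gradient flow statements use softplus. Norms of vectors and of parameter collections are Euclidean unless marked otherwise.

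### 2.1 Transformers

A prompt is $\mathcal D=\{(x_j,y_j)\}_{j\le N}\subset\mathbb R^d\times\mathbb R$, with design matrix $X$ and label vector $Y$. We require $\|[X,Y]\|_{\rm op}\le R\sqrt N$ for a constant $R\ge1$. A prompt that violates this is rescaled on input.

Each token stores its example, a shared vector $w\in\mathbb R^d$ and a shared scalar $c$. A fixed first layer sets $w=0$ and
$$c=\frac1N\sum_{j}\sigma(y_j-b).$$
A fixed last layer predicts $\langle w,x\rangle$ at the query $x$. The layers in between are trained.

**Definition 1 (Attention layer).** Let $q=[w;c;1]$ and $u_j=[x_j;y_j;1]$. A layer maps $w$ to $w+F(w;\omega,\zeta)$, where
$$F(w;\omega,\zeta)=\sum_{m=1}^M\Big[\frac1N\sum_{j=1}^N\sigma(q^\top A_mu_j)\,V_mx_j+\sigma(\langle p_m,[c;1]\rangle)\,B_mw\Big].$$
The *outer weights* are $\omega=(V_m,B_m)_m\subset\mathbb R^{d\times d}$. The *inner weights* are $\zeta=(A_m,p_m)_m$, with $A_m\in\mathbb R^{(d+2)\times(d+2)}$ and $p_m\in\mathbb R^2$.

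This is the normalized attention of [4] with $2M$ heads, merged query and key matrices, and a block mask. The gradient descent layers of [4, Theorem 13] have this form.

**Initialization.** We set $\omega=0$ and $A_m=\operatorname{diag}(a_mI_d,\bar A_m)$. The scalars $a_m$, the entries of $\bar A_m\in\mathbb R^{2\times2}$ and $p_m$, and $b$ are independent standard Gaussians, drawn once for all $d$. Call these inner weights $\zeta^0$, and let $R_0\ge1$ bound the absolute values of the scalars in use. The letter $C$ denotes a quantity bounded by a universal polynomial in $M,R,R_0$.

### 2.2 In-context learning

A pretraining distribution $\pi$ generates a prompt and a query pair $(x,y)$. Let $\mathcal T$ be a $\sigma$-field containing the prompt, and possibly side information such as the task identity.

**Assumption A.** We have $\mathbb E[xx^\top\mid\mathcal T]=I$, $\ \mathbb E[\|x\|^2xx^\top\mid\mathcal T]\preceq R^2dI$, $\ \mathbb Ey^2\le R^2$, and $\mathbb E[y^2\|x\|^2]\le R^2d$.

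Put $w^\star=\mathbb E[yx\mid\mathcal T]$. For any estimate $\hat w$ computed from the prompt,
$$\mathcal L(\hat w):=\tfrac12\mathbb E(\langle\hat w,x\rangle-y)^2=\mathcal L(w^\star)+\tfrac12\mathcal E(\hat w),\qquad \mathcal E(\hat w):=\mathbb E\|\hat w-w^\star\|^2 .$$
In particular $\mathbb E\|w^\star\|^2\le R^2$. In linear models, $\langle w^\star,x\rangle$ is the Bayes predictor given $\mathcal T$. Write $\tau=\mathbb E(\|w^\star\|-R)_+$.

### 2.3 Pretraining algorithms

**(GF) End-to-end gradient flow.** The network has $L$ untied layers $\theta_\ell=(\omega_\ell,\zeta_\ell)$, each started at $(0,\zeta^0)$. Its output is $\hat w=w^L$, and
$$\dot\theta_\ell=-\eta_\ell\nabla_{\theta_\ell}\mathcal L(w^L).$$
We consider *equal rates* $\eta_\ell=1$ and *geometric rates* $\eta_\ell=2^{L-\ell}$. In the *dimension-scaled* flow, the rates of all $d\times d$ blocks are multiplied by $d$.

**(SGD) Looped training at random depth.** One layer $\theta=(\omega,\zeta)$ is iterated:
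$$w^0=0,\qquad \tilde w^\ell=w^{\ell-1}+F(w^{\ell-1};\theta),\qquad w^\ell=\Pi\tilde w^\ell,$$
where $\Pi$ projects onto the ball of radius $R$. Step $t=0,\dots,T-1$ does the following.

1. Draw a fresh instance from $\pi$ and a uniform $\ell\in[L]$.
2. Let $g_t$ be the gradient of $\frac12(\langle\tilde w^\ell,x\rangle-y)^2$ at $\theta_t$, with $w^{\ell-1}$ held fixed.
3. Project $\theta_t-g_t/T$ onto $\{\|\omega\|\le1,\ \|\zeta-\zeta^0\|\le1\}$ to obtain $\theta_{t+1}$.

The trained model uses $\theta_t$ for a uniform $t$ and outputs $\hat w=\frac1L\sum_{\ell<L}w^\ell$. Its risk is averaged over the training randomness.

Neither algorithm sees task identities or true coefficients.

## 3 Learning basic in-context algorithms

### 3.1 Convex M-estimation under arbitrary priors

Call $f:\mathbb R^3\to\mathbb R$ a *score* if it is bounded, continuous, and non-increasing in its first argument. Define
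$$G_f(w)=\frac1N\sum_jf(\langle w,x_j\rangle,y_j,c)\,x_j-w .$$
This is the negative gradient of a strongly convex objective, whose loss may depend on the prompt through $c$. Let $w_f$ be its minimizer.

**Theorem 2 (Pretraining competes with convex M-estimation).** Fix $R$, a score $f$ and $\varepsilon>0$. Almost surely over the initialization, for every large enough $M$ there is $C_*$, independent of $d,N,\pi$, such that under Assumption A
$$\mathcal E(\hat w)\le4\,\mathbb E\|G_f(w^\star)\|^2+\varepsilon$$
in each of the following cases.

(a) SGD, with $L\ge C_*d$, $T\ge C_*d^2$ and $\tau\le1/(C_*d)$.

(b) Dimension-scaled GF with equal rates, $L\ge C_*$ and $t\ge1$, if $\pi$ is invariant under a common orthogonal transformation of all inputs.

(c) GF with geometric rates, $L\ge C_*d^{3/2}$ and $t\ge1$.

If $f$ is $\beta$-Lipschitz in its first argument, the first term is at most $4(1+\beta R^2)^2\mathcal E(w_f)$. So whenever such an M-estimator is nearly optimal, the trained network is too. The training algorithm does not know $f$. The proof is in Appendix B.3.

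### 3.2 Mechanism: Descent certificates

**Definition 3 (Certificate).** Outer weights $\omega^\dagger$ are a *certificate with slack $\bar\Delta$* if there is a random variable $\Delta\ge0$ with $\mathbb E\Delta\le\bar\Delta$ such that, almost surely,
$$\langle w^\star-w,\,F(w;\omega^\dagger,\zeta^0)\rangle\ge\|w-w^\star\|^2-\Delta\qquad\text{for all }w\in\mathbb R^d .$$

The inequality holds for all $w$. We therefore never need to describe the function that the partly trained network computes. Both theorems below are under Assumption A.

**Theorem 4 (Certificates are learned by SGD).** Let $\omega^\dagger$ be a certificate with slack $\bar\Delta$, and suppose $\delta:=\sqrt{1/L+d/T+\tau}\le1$. Then SGD satisfies
$$\mathcal E(\hat w)\le\bar\Delta+C\|\omega^\dagger\|\delta .$$

**Theorem 5 (Certificates are learned by gradient flow).** Let $\omega^\dagger$ be a certificate with slack $\bar\Delta$, and put $\Gamma=\|\omega^\dagger\|$ and $m_1=\sum_\ell\eta_\ell$. For equal or geometric rates with $\log m_1\ge C$, GF satisfies
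$$\mathcal E(\hat w)\le\bar\Delta+C\,\Gamma\,(\log m_1)^{-1/3}\qquad\text{at every time }t\ge1.$$
If $\pi$ is orthogonally invariant and $\omega^\dagger$ consists of multiples of $I_d$, the dimension-scaled flow satisfies the same bound with $\Gamma=\|\omega^\dagger\|/\sqrt d$.

Theorem 4 holds because the progress of the $L$ iterations telescopes, which keeps the weights small, while a suboptimal output would make them grow along $\omega^\dagger$.

For Theorem 5, the lower layers may move far from initialization. But with equal rates, about $1/t$ top layers are still close to the identity at time $t$, and each has a large gradient along $\omega^\dagger$. A suboptimal network therefore loses a fixed amount of loss in every doubling of time. The proofs are in Appendices B.1 and B.2.

## 4 Learning in-context algorithm selection

Throughout this section $d\to\infty$ and $N/d\to\alpha\in(0,\infty)$. Inputs are i.i.d. $\mathsf N(0,I_d)$, and labels depend on $s=\langle w^\circ,x\rangle$ for a random $w^\circ$. The constant $R$ is large enough in terms of $\alpha$ and the label models.

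### 4.1 Bayes-optimal ICL on mixtures of regression and classification

**Definition 6 (Log-concave channels).** Let $\rho_0$ be $C^2$ with $0\le\rho_0''\le\beta$.

- A *regression channel* has $y=s+\xi$, where $\xi$ has mean zero and density $e^{-\rho_0}$.
- A *classification channel* has $y\in\{\pm1\}$ and $\mathbb P(y\mid s)=e^{-\rho_0(ys)}$, where $\mathbb P(1\mid s)$ is strictly increasing.

Examples are Gaussian, logistic and hyperbolic noise, and logistic or probit classification.

Fix $K$ distinct channels, at most one of them a classification channel, and weights $\Lambda_k>0$. An instance draws $k\sim\Lambda$ and $w^\circ\sim\mathsf N(0,I_d/d)$, and generates all labels from channel $k$.

Let $\mathrm{Risk}_k$ be the risk on task $k$. It is half the squared error for regression, and the error probability of $\operatorname{sign}\langle\hat w,x\rangle$ for classification. Let $\mathrm{Bayes}_k$ be its infimum over *all* predictors, including nonlinear ones that are told $k$.

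**Theorem 7 (Pretraining learns Bayes-optimal algorithm selection).** Fix $\varepsilon>0$. Almost surely over the initialization, for every large enough $M$ there is $C_*$ such that, for all $d\ge C_*$,
$$\mathrm{Risk}_k\le\mathrm{Bayes}_k+\varepsilon\qquad\text{for every }k\in[K].$$
This holds for each of the following:

(a) SGD with $L\ge C_*d$ and $T\ge C_*d^2$;

(b) dimension-scaled GF with equal rates and $L\ge C_*$, at every time $t\ge1$.

The statistical input is the next proposition.

**Proposition 8 (The posterior mean solves a convex problem).** Fix one channel and let $\bar w=\mathbb E[w^\circ\mid\mathcal D]$. For every $\delta>0$ there is a finite set $\Phi$ of bounded continuous functions $f(s,y)$, non-increasing and $\alpha\beta$-Lipschitz in $s$, such that
$$\limsup_{d\to\infty}\ \min_{f\in\Phi}\ \mathbb E\Big\|\frac1N\sum_jf(\langle\bar w,x_j\rangle,y_j)\,x_j-\bar w\Big\|^2\le\delta .$$

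Both proofs are in Appendix C. They also identify what is learned. On task $k$, the output of the single trained network is close in $L^2$ to a ridge-penalized M-estimator with a loss tailored to channel $k$. The certificate selects that loss through the statistic $c$, so it is an instance of the pre-ICL testing mechanism of [4].

### 4.2 Noisy linear models with mixed noise levels

Now let $w^\circ\sim\mathsf N(0,S/d)$, where $\frac12I\preceq S\preceq2I$ is unknown to the learner. Each prompt has Gaussian noise with standard deviation $\nu$, drawn from an arbitrary law on $[\nu_0,\nu_1]\subset(0,\infty)$. Let $\mathrm{Bayes}_\nu$ be the Bayes risk given $\nu$ and $S$.

**Theorem 9 (Fast rate in polynomial time).** Let $\sigma$ be ReLU, fix $b$, and take $M=d^3$. There is a universal $C_1$ such that, with probability $1-o(1)$ over the initialization, SGD with $L=T=d^{C_1}$ satisfies
$$\mathcal L(\hat w)\le\mathbb E_\nu\,\mathrm{Bayes}_\nu+C_2/N,$$
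where $C_2$ depends only on $\alpha,\nu_0,\nu_1,b,R$.

For comparison, [4, Theorems 17 and 23] treat $K$ noise levels with $S=I$. They obtain excess risk $\tilde O((\log K/N)^{1/3})$ by construction or by exact empirical risk minimization. The proof is in Appendix D.

## 5 Conclusion

For networks with the layout of in-context gradient descent, a nearly optimal convex construction implies that pretraining succeeds. This yields Bayes-optimal algorithm selection from labels alone. Three questions remain open:

1. Does polynomial depth in $1/\varepsilon$ suffice for gradient flow with equal rates?
2. Can the block mask be removed?
3. Does training select between tasks that have identical label laws?

## A Technical tools

Call weights *isotropic* if $V_m,B_m$ are multiples of $I_d$ and $A_m=\operatorname{diag}(a_mI_d,\bar A_m)$. Their *reduced norm* is the Euclidean norm of their $9M$ scalar coordinates.

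**Lemma A.1 (Layer bounds).** $F$ is linear in $\omega$. If $\zeta,\zeta'$ are within distance 1 of $\zeta^0$, then
$$\begin{aligned}
\|F(w;\omega,\zeta)\|&\le C\|\omega\|(1+\|w\|),\\
\|F(w;\omega,\zeta)-F(w';\omega,\zeta)\|&\le C\|\omega\|\,\|w-w'\|,\\
\|F(w;\omega,\zeta)-F(w;\omega,\zeta')\|&\le C\|\omega\|\,\|\zeta-\zeta'\|\,(1+\|w\|).
\end{aligned}$$
The corresponding bounds hold for derivatives. For isotropic weights they also hold in the reduced norm.

*Proof.* Let $U$ have rows $u_j^\top$. Then $\|U\|_{\rm op}\le(R+1)\sqrt N$ and $|c|\le c_{\max}:=1+R+|b|$. A head of the first kind equals $N^{-1}V_mX^\top\sigma(UA_m^\top q)$. Since $\sigma$ is 1-Lipschitz and $|\sigma(t)|\le1+|t|$, the bounds follow with operator norms on the weights. Heads of the second kind are immediate. Both parameter norms dominate the operator norms. ∎

**Lemma A.2 (Monotone fields give certificates).** Suppose that, for all prompts and all $w,w'$,
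$$\langle w-w',G(w')-G(w)\rangle\ge\mu\|w-w'\|^2,\qquad \|F(w;\omega,\zeta^0)-G(w)\|\le\delta\mu(1+\|w\|),$$
with $\delta\le\frac14$. Then $2\omega/\mu$ is a certificate with slack $4\mu^{-2}\mathbb E\|G(w^\star)\|^2+4\delta^2(1+R)^2$.

*Proof.* Put $e=\|w-w^\star\|$ and $z=\|G(w^\star)\|/\mu+\delta(1+\|w^\star\|)$. Then
$$\mu^{-1}\langle w^\star-w,F(w;\omega,\zeta^0)\rangle\ge(1-\delta)e^2-ze\ge\tfrac12e^2-z^2 .$$
Take $\Delta=2z^2$. ∎

**Lemma A.3 (Random heads express scores).** Fix a score $f$ and $\delta>0$. Almost surely there are $M_0$ and $\Gamma_0$, independent of $d,N$, with the following property. For $M\ge M_0$, some isotropic $\omega$ of reduced norm at most $\Gamma_0$ satisfies
$$\|F(w;\omega,\zeta^0)-G_f(w)\|\le\delta(1+\|w\|)$$
for all $w$ and all prompts.

*Proof.* Let $\mathcal Z=\mathbb R^2\times[-c_{\max},c_{\max}]$ and $W(s,y,c)=1+|s|+|y|$. Consider the Banach space of functions $h$ with $h/W\in C_0(\mathcal Z)$, normed by $\sup|h|/W$. It contains all bounded continuous functions, and its continuous functionals are integrals against finite signed measures.

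The function $\psi(t)=\sigma(t+1)-\sigma(t)$ is bounded and non-constant. By [15, Theorem 5], a finite signed measure on $\mathbb R^3$ that annihilates every $\psi(\langle a,\cdot\rangle+a_0)$ is zero. By Hahn–Banach, for each $\delta'>0$ there is a finite sum with
$$\Big|f-\sum_iv_i\,\sigma(a_{i1}s+a_{i2}y+a_{i3}c+a_{i4})\Big|\le\delta'W .$$

The attention score of an initial head is $a_ms+[c,1]\bar A_m[y,1]^\top$. Almost surely, every open set of coefficients is hit by infinitely many heads. Replace each term by a distinct nearby head and set its value matrix to $v_iI$. This keeps the error below $2\delta'W$.

Since $\|N^{-1}X^\top e\|\le R\|e\|/\sqrt N$ for $e\in\mathbb R^N$, the resulting vector error is at most $2\delta'R(1+R+R\|w\|)$. For the term $-w$, use a head with $p_m$ close to $(0,1)$ and $B_m=-I/\sigma(1)$. ∎

**Lemma A.4 (Log-concave measures).** Let $\langle\cdot\rangle$ denote expectation under the law proportional to $e^{-\mathcal U}$ on $\mathbb R^d$. Suppose $\nabla^2\mathcal U\succeq dI$ and $\nabla^2\mathcal U$ is bounded. Then:

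(i) $\operatorname{Var}h\le\langle\|\nabla h\|^2\rangle/d$, and $\langle e^{a\cdot(w-\langle w\rangle)}\rangle\le e^{\|a\|^2/2d}$.

(ii) $\langle\nabla\mathcal U\rangle=0$, and $\langle\|w-w_0\|^2\rangle\le2+\|\nabla\mathcal U(w_0)\|^2/d^2$ for every $w_0$.

(iii) $\operatorname{tr}\operatorname{Cov}(w)\ge d^2/\langle\operatorname{tr}\nabla^2\mathcal U\rangle$.

*Proof.* Part (i) is the Brascamp–Lieb inequality, applied also to exponential tilts. Integration by parts gives $\langle\nabla\mathcal U\rangle=0$, $\ \langle(w-w_0)\cdot\nabla\mathcal U\rangle=d$ and $\langle\|\nabla\mathcal U\|^2\rangle=\langle\operatorname{tr}\nabla^2\mathcal U\rangle$. Strong convexity then gives (ii), and Cauchy–Schwarz with $w_0=\langle w\rangle$ gives (iii). ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 4

Given $\theta_t$, $\ell$ and $\mathcal T$, the mean of $g_t=(g_t^\omega,g_t^\zeta)$ is $(D_\theta F)^\top(\tilde w^\ell-w^\star)$. Lemma A.1 and Assumption A give
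$$\mathbb E\|g_t\|^2\le Cd,\qquad \big\|\mathbb E[g_t^\zeta\mid\theta_t]\big\|\le C\|\omega_t\| .$$

**Step 1: progress telescopes.** By linearity in $\omega$,
$$-\mathbb E\langle g_t^\omega,\omega_t\rangle=\frac1L\sum_{\ell=1}^L\mathbb E\langle w^\star-\tilde w^\ell,\tilde w^\ell-w^{\ell-1}\rangle\le\frac1{2L}\sum_{\ell=1}^L\mathbb E\big[\|w^{\ell-1}-w^\star\|^2-\|\tilde w^\ell-w^\star\|^2\big].$$
The projection satisfies $\langle\tilde w^\ell-w^\ell,\Pi w^\star-w^\ell\rangle\le0$, and $\|\tilde w^\ell-w^\ell\|\le C$. Hence
$$\|w^\ell-w^\star\|^2\le\|\tilde w^\ell-w^\star\|^2+2\langle\tilde w^\ell-w^\ell,w^\star-w^\ell\rangle\le\|\tilde w^\ell-w^\star\|^2+C(\|w^\star\|-R)_+ .$$
The sum now telescopes, and $-\mathbb E\langle g_t^\omega,\omega_t\rangle\le R^2/(2L)+C\tau\le C\delta^2$.

**Step 2: the weights stay small.** For every fixed $\omega'$ in the unit ball,
$$\mathbb E\|\omega_{t+1}-\omega'\|^2\le\mathbb E\|\omega_t-\omega'\|^2+\frac2T\mathbb E\langle g_t^\omega,\omega'\rangle+\frac{C\delta^2}T .\tag{1}$$
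Taking $\omega'=0$ gives $\mathbb E\|\omega_t\|^2\le C\delta^2$ for $t\le T$. For the inner weights,
$$\mathbb E\|\zeta_{t+1}-\zeta^0\|^2\le\Big(1+\frac1T\Big)\mathbb E\|\zeta_t-\zeta^0\|^2+\frac CT\mathbb E\|\omega_t\|^2+\frac{Cd}{T^2}.$$
Thus $\mathbb E\|\zeta_t-\zeta^0\|^2\le C\delta^2$ as well.

**Step 3: the certificate.** Summing (1) with $\omega'=\delta\omega^\dagger/\|\omega^\dagger\|$ gives
$$\frac1T\sum_t\mathbb E\langle-g_t^\omega,\omega^\dagger\rangle\le C\|\omega^\dagger\|\delta .\tag{2}$$
On the other hand,
$$\mathbb E\langle-g_t^\omega,\omega^\dagger\rangle=\mathbb E\langle w^\star-\tilde w^\ell,F(w^{\ell-1};\omega^\dagger,\zeta_t)\rangle .$$
By Lemma A.1, Step 2 and Cauchy–Schwarz, replacing $\tilde w^\ell$ by $w^{\ell-1}$ and $\zeta_t$ by $\zeta^0$ costs at most $C\|\omega^\dagger\|\delta$. Definition 3 then bounds this expression from below by
$$\mathbb E\|w^{\ell-1}-w^\star\|^2-\bar\Delta-C\|\omega^\dagger\|\delta .$$
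Combine this with (2) and apply Jensen's inequality to the average over $\ell$. ∎

### B.2 Proof of Theorem 5

The loss is smooth and nonnegative, so the flow exists uniquely for all time. Write $\nabla_\ell=\nabla_{\theta_\ell}\mathcal L$ and $\mathcal E(t)=\mathcal E(w^L)$. Then
$$\tfrac12\dot{\mathcal E}=-\sum_\ell\eta_\ell\|\nabla_\ell\|^2,\qquad \mathcal E(t)\le\mathcal E(0)\le R^2 .\tag{3}$$
In particular $\mathbb E\|w^L\|^2\le4R^2$. Define
$$m_\ell=\sum_{k\ge\ell}\eta_k,\qquad s_\ell=\sum_{k\ge\ell}\|\theta_k-(0,\zeta^0)\|,\qquad \gamma(t)=\frac{\mathcal E(t)-\bar\Delta}\Gamma .$$
Both rate schedules have $m_L=1$ and $m_\ell\le3m_{\ell+1}$.

**Step 1: gradients near the top.** We claim there is $C_0\ge1$, of the same type as $C$, such that
$$s_\ell\le1/C_0\quad\Longrightarrow\quad\gamma-C_0s_\ell\le\|\nabla_\ell\|\le C_0 .\tag{4}$$

For $k\ge\ell$, Lemma A.1 gives $1+\|w^k\|\ge(1-C\|\omega_k\|)(1+\|w^{k-1}\|)$. So, when $s_\ell$ is small enough,
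$$1+\|w^{k-1}\|\le2(1+\|w^L\|),\qquad \|w^{\ell-1}-w^L\|\le Cs_\ell(1+\|w^L\|).$$
The Jacobian $J=\partial w^L/\partial w^\ell$ satisfies $\|J-I\|_{\rm op}\le e^{Cs_\ell}-1\le2Cs_\ell$. Since
$$\nabla_\ell=\mathbb E\big[(D_\theta F)^\top J^\top(w^L-w^\star)\big],$$
Cauchy–Schwarz gives the upper bound in (4).

For the lower bound, use
$$\big\|JF(w^{\ell-1};\omega^\dagger,\zeta_\ell)-F(w^L;\omega^\dagger,\zeta^0)\big\|\le C\Gamma s_\ell(1+\|w^L\|).$$
It follows that
$$-\langle\nabla_{\omega_\ell}\mathcal L,\omega^\dagger\rangle\ge\mathbb E\langle w^\star-w^L,F(w^L;\omega^\dagger,\zeta^0)\rangle-C\Gamma s_\ell\ge\Gamma(\gamma-Cs_\ell),$$
which proves (4).

**Step 2: the top layers move slowly.** While $s_\ell\le1/C_0$, each layer $k\ge\ell$ moves with speed at most $C_0\eta_k$, because $s_k\le s_\ell$. By continuity, $s_\ell(t)\le C_0m_\ell t$ whenever $m_\ell t\le C_0^{-2}$.

**Step 3: dissipation.** Suppose $\gamma(1)>\epsilon$ for some $\epsilon\in(0,1]$. By monotonicity, $\gamma>\epsilon$ on $[0,1]$. Put $h=\epsilon/(2C_0^2)$.

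For $t\in[h/m_1,h]$, let $\ell$ be the least index with $m_\ell t\le h$. Then $m_\ell\ge h/(3t)$. By Steps 1 and 2, $\|\nabla_k\|\ge\epsilon/2$ for all $k\ge\ell$. Hence (3) gives
$$\frac{R^2}2\ge\int_{h/m_1}^h\frac h{3t}\cdot\frac{\epsilon^2}4\,dt=\frac{\epsilon^3\log m_1}{24C_0^2}.$$
So $\gamma(1)\le C(\log m_1)^{-1/3}$ once $\log m_1\ge C$. Monotonicity extends the bound to $t\ge1$.

**Step 4: the invariant case.** Let $O\in O(d)$ act by conjugating $V_m,B_m$ by $O$ and $A_m$ by $\operatorname{diag}(O,I_2)$. This action preserves the loss, the learning-rate metric and the initialization. Its fixed points are exactly the isotropic weights, so by uniqueness the flow stays isotropic.

On a block $vI_d$, the matrix gradient is $d^{-1}(\partial_v\mathcal L)I_d$. The dimension-scaled flow is therefore ordinary gradient flow in the reduced coordinates. Steps 1–3 apply in the reduced norm, in which $\omega^\dagger$ has norm $\|\omega^\dagger\|/\sqrt d$. ∎

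### B.3 Proof of Theorem 2

The field $G_f$ satisfies the first hypothesis of Lemma A.2 with $\mu=1$. Lemmas A.2 and A.3 give an isotropic certificate with slack $4\mathbb E\|G_f(w^\star)\|^2+\varepsilon/2$. Its reduced norm is at most $2\Gamma_0$, and its Euclidean norm is at most $2\Gamma_0\sqrt d$.

Theorem 4 gives (a). Theorem 5 gives (b) with $m_1=L$, and (c) with $m_1=2^L-1$. ∎

## C Proofs for Section 4.1

Here $C'$ denotes constants depending only on $\alpha$, $R$ and the channels. Write the likelihood as $e^{-\rho(s,y)}$, and let $\rho'=\partial_s\rho$.

Integrating the inequality
$$e^{-\rho(s-t,y)}\ge e^{-\rho(s,y)+t\rho'(s,y)-\beta t^2/2}$$
over $y$ shows that $\mathbb E[e^{t\rho'(s,y)}\mid s]\le e^{\beta t^2/2}$. Thus $\rho'(s,y)$ is centered and sub-Gaussian given $s$. It follows that the KL divergence between the label laws at $s$ and $s'$ is at most $\beta(s-s')^2/2$.

### C.1 Proof of Proposition 8

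Let $\langle\cdot\rangle$ denote the posterior. Its potential $d\|w\|^2/2+\sum_j\rho(w\cdot x_j,y_j)$ satisfies Lemma A.4. Part (ii) gives the exact identity
$$\bar w=\frac1d\sum_j\gamma_jx_j,\qquad \gamma_j=-\mathbb E[\rho'(w^\circ\cdot x_j,y_j)\mid\mathcal D].\tag{5}$$
All moments of $\gamma_j$ are bounded. We will show that $\gamma_j$ is asymptotically a monotone function of $\bar w\cdot x_j$, given $y_j$.

**Step 1: the posterior variance concentrates.** Let $\mathsf V=\langle\|w\|^2\rangle-\|\bar w\|^2\in[0,1]$. We show that $\mathsf V-\mathbb E\mathsf V\to0$ in probability.

We have $\langle\|w\|^2\rangle=\mathbb E[\|w^\circ\|^2\mid\mathcal D]\to1$, so it suffices to treat $\|\bar w\|^2$. Lemma A.4(i) gives
$$\mathbb E(\bar w\cdot w^\circ-\|\bar w\|^2)^2\le1/d .\tag{6}$$

Condition on $w^\circ$ with $\|w^\circ\|\le2$. For $t\in[0,1]$ define
$$\Psi(t)=\frac1d\log\int\exp\Big(td\,w\cdot w^\circ-\frac d2\|w\|^2-\sum_j\big[\rho(w\cdot x_j,y_j)-\rho(w^\circ\cdot x_j,y_j)\big]\Big)dw .$$
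Then $\Psi'(0)=\bar w\cdot w^\circ$, and $0\le\Psi''\le4$ by Lemma A.4(i).

Let $\langle\cdot\rangle_j$ be the tilted measure without example $j$. Put $z=(w-w^\circ)\cdot x_j$ and $g=\rho'(w^\circ\cdot x_j,y_j)$. The $j$th bracket lies between $gz$ and $gz+\beta z^2/2$. By Jensen's inequality and Lemma A.4(i), removing example $j$ changes $d\Psi(t)$ by at most
$$|g|\,|\langle z\rangle_j|+\frac\beta2\langle z\rangle_j^2+\frac{(g^2+\beta)\|x_j\|^2}{2d}.$$

At $w^\circ$, the potential of $\langle\cdot\rangle_j$ has gradient $d(1-t)w^\circ+\sum_{i\ne j}\rho'(w^\circ\cdot x_i,y_i)x_i$, whose norm has fourth moment at most $C'd^4$. Lemma A.4(ii) gives $\mathbb E\|\langle w\rangle_j-w^\circ\|^4\le C'$. Since $x_j$ is independent of $\langle w\rangle_j$, the displayed quantity has bounded second moment.

The Efron–Stein inequality now yields $\operatorname{Var}(\Psi(t)\mid w^\circ)\le C'/d$. Comparing $\Psi'(0)$ with the difference quotient at $t=d^{-1/4}$ gives $\operatorname{Var}(\bar w\cdot w^\circ\mid w^\circ)\le C'd^{-1/2}$. By rotation invariance and (6), there are deterministic functions $H_d$ with
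$$\|\bar w\|^2-H_d(\|w^\circ\|)\to0\quad\text{in probability}.\tag{7}$$

It remains to remove the dependence on $\|w^\circ\|$. Let $a,a'$ be independent copies of $\|w^\circ\|$. Let $P_a$ be the law of $\mathcal D$ given $w^\circ=ae_1$, and put
$$e(a)=P_a\big(\big|\|\bar w\|^2-H_d(a)\big|>\epsilon\big).$$
By (7), $e(a)\to0$ in probability. Also $\mathrm{KL}(P_a\|P_{a'})\le\beta N(a-a')^2/2$ is bounded in probability.

If $|H_d(a)-H_d(a')|>2\epsilon$, the Bretagnolle–Huber inequality gives $e(a)+e(a')\ge\frac12e^{-\mathrm{KL}(P_a\|P_{a'})}$. This event therefore has vanishing probability. Hence $H_d(a)$ concentrates about its median, and so does $\|\bar w\|^2$. As $\mathsf V$ is bounded, the claim follows.

Finally, Lemma A.4(iii) gives $\liminf\mathbb E\mathsf V\ge v_0:=1/(1+\alpha\beta)$.

**Step 2: the cavity field is Gaussian.** Let $\langle\cdot\rangle_-$ be the posterior without example $N$. Denote its mean by $\bar w_-$ and its variance by $\mathsf V_-$, and put $v_d=\mathbb E\mathsf V_-$. Step 1 applies with $N-1$ examples. Pass to a subsequence along which $v_d\to v\in[v_0,1]$.

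Let $u,u'$ be independent copies of $w-\bar w_-$ under $\langle\cdot\rangle_-$, and let $\mu$ be the law of $u\cdot x_N$. Averaging its characteristic function over $x_N$ gives
$$\mathbb E_{x_N}\hat\mu(t)=\langle e^{-t^2\|u\|^2/2}\rangle_-,\qquad \mathbb E_{x_N}|\hat\mu(t)|^2=\langle e^{-t^2\|u-u'\|^2/2}\rangle_- .$$
Lemma A.4(i) gives $\operatorname{Var}\|u\|^2\le4/d$ and $\langle(u\cdot u')^2\rangle_-\le1/d$. Thus $\hat\mu(t)\to e^{-vt^2/2}$ in probability. So $\mu\to\mathsf N(0,v)$ weakly in probability, and its second moment is at most $\|x_N\|^2/d$.

**Step 3: a monotone relation.** Put $r=\bar w_-\cdot x_N$ and $s_N=\bar w\cdot x_N$. By Bayes' rule,
$$s_N=\frac{\int(r+z)e^{-\rho(r+z,y_N)}\mu(dz)}{\int e^{-\rho(r+z,y_N)}\mu(dz)},\qquad \gamma_N=-\frac{\int\rho'(r+z,y_N)e^{-\rho(r+z,y_N)}\mu(dz)}{\int e^{-\rho(r+z,y_N)}\mu(dz)} .$$
The pair $(r,y_N)$ is tight. For this pair in a compact set, the integrands are jointly continuous and $O(1+|z|)$. The integrals therefore converge in probability to their Gaussian versions, uniformly on such sets. The limiting denominator is positive.

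Let $S_v(r,y)$ be the mean of the density proportional to $e^{-\rho(s,y)-(s-r)^2/2v}$. Integrating by parts in the Gaussian version, we obtain
$$s_N-S_v(r,y_N)\to0,\qquad \gamma_N-\frac{S_v(r,y_N)-r}v\to0$$
in probability.

The derivative $\partial_rS_v$ is the variance of that density divided by $v$. By the Brascamp–Lieb and Cramér–Rao inequalities, it lies in $[1/(1+\beta v),1]$. So $S_v(\cdot,y)$ is invertible, and
$$f_v(s,y):=\frac{s-S_v(\cdot,y)^{-1}(s)}v$$
is continuous in $(v,s,y)$ with $\partial_sf_v\in[-\beta,0]$. Therefore $\gamma_N-f_v(s_N,y_N)\to0$ in probability. For a classification channel, extend $f_v$ to real $y$ by linear interpolation on $[-1,1]$ and by constants in $y$ outside.

**Step 4: conclusion.** Let $\bar f_v$ be $f_v$ clipped to $[-J,J]$. Along the subsequence, bounded convergence gives
$$\limsup\mathbb E\big(\bar f_v(s_N,y_N)-\gamma_N\big)^2\le\frac{\sup_d\mathbb E\gamma_N^4}{J^2}\le\frac{C'}{J^2}.$$
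The pair $(s_N,y_N)$ is tight, and $\bar f_v$ is bounded and jointly continuous. Hence one finite grid of values $v\in[v_0,1]$, independent of the subsequence, achieves twice this bound. Every subsequence has a further subsequence along which $v_d$ converges, so the minimum over the grid obeys the bound along the whole sequence.

Let $\Phi=\{\alpha\bar f_v\}$ over this grid. By (5),
$$\Big\|\frac1d\sum_j\bar f_v(\bar w\cdot x_j,y_j)x_j-\bar w\Big\|^2\le\frac{\|X\|_{\rm op}^2}{d^2}\sum_j\big(\bar f_v(\bar w\cdot x_j,y_j)-\gamma_j\big)^2 .$$
The event $\|X\|_{\rm op}^2>C'd$ has vanishing probability and contributes $o(1)$, by Cauchy–Schwarz. Off this event, exchangeability bounds the expectation by $C'/J^2+o(1)$. Replacing $1/d$ by $\alpha/N$ costs $o(1)$. Take $J$ large. ∎

### C.2 Proof of Theorem 7

Let $\mathcal T$ contain the prompt and $k$. For large $R$, Assumption A holds and the prompt is rescaled with probability $o(1)$. The distribution $\pi$ is orthogonally invariant.

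**The target.** Let $h_k(s)=\mathbb E_k[y\mid s]$. For regression, $h_k(s)=s$. For classification, $h_k=2e^{-\rho_0}-1$ is odd and increasing. It is also Lipschitz, because $\rho_0\ge0$ implies $(\rho_0')^2\le2\beta\rho_0$.

Put $\chi_k(a)=\mathbb Eh_k'(aZ)$ with $Z\sim\mathsf N(0,1)$, and $\chi_k=\chi_k(1)>0$. Gaussian integration by parts gives $w^\star=\mathbb E[\chi_k(\|w^\circ\|)w^\circ\mid\mathcal T]$. Consequently
$$\mathbb E_k\|w^\star-\chi_k\bar w\|^2\to0,\tag{8}$$
where $\bar w$ is the posterior mean under channel $k$. Also, $\tau$ is exponentially small in $d$.

**The test.** On task $k$, $c$ converges in probability to $c_k(b)=\mathbb E\sigma(Y_k-b)$, where $Y_k$ is the label when $s\sim\mathsf N(0,1)$. The laws of the $Y_k$ are distinct, since the Gaussian characteristic function has no zeros and only one of them is discrete.

The second derivative of $c_k$ determines the law of $Y_k$. For ReLU it is that law, and for softplus it is the convolution with a logistic density, whose Fourier transform has no zeros. Each $c_k$ is real-analytic and strictly convex, except for ReLU with classification, where it is piecewise linear. So any two of these functions agree at only countably many points. Almost surely, the numbers $c_k(b)$ are distinct.

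Choose continuous functions $\psi_k$ with values in $[0,1]$ and disjoint supports, with $\psi_k=1$ near $c_k(b)$.

**The score.** Take the sets $\Phi_k$ from Proposition 8. For $f_k\in\Phi_k$, define
$$f(s,y,c)=\sum_k\psi_k(c)\,\chi_k\,f_k(s/\chi_k,y).$$
This gives a finite family of scores, independent of $d$. On task $k$, with probability $1-o(1)$,
$$G_f(\chi_k\bar w)=\chi_k\Big[\frac1N\sum_jf_k(\bar w\cdot x_j,y_j)x_j-\bar w\Big].$$
The exceptional event contributes $o(1)$ to the second moment, because $f$ is bounded and $\bar w$ has bounded fourth moment. Moreover $G_f$ is $(1+\alpha\beta R^2)$-Lipschitz.

By (8), for each large $d$ some member of the family has $\mathbb E\|G_f(w^\star)\|^2\le C'\delta$. Apply Theorem 2 to every member of the family. For any prescribed $\varepsilon'>0$, taking $\delta$ small gives $\mathcal E(\hat w)\le\varepsilon'$, and hence $\mathbb E_k\|\hat w-w^\star\|^2\le\varepsilon'/\Lambda_k$.

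**The risks.** For regression, $\mathrm{Risk}_k-\mathrm{Bayes}_k=\frac12\mathbb E_k\|\hat w-w^\star\|^2$.

For classification, let $\hat s=\operatorname{sign}\langle\hat w,x\rangle$. The excess error equals $\mathbb E_k(-\hat s\,\mathbb E_k[y\mid\mathcal D,x])_+$. Step 2 of Appendix C.1, applied to the query, gives
$$\mathbb E_k[y\mid\mathcal D,x]-\bar h(\bar w\cdot x)\to0\quad\text{in }L^1,\qquad \bar h(r)=\mathbb Eh_k\big(r+\sqrt{\mathbb E\mathsf V}\,Z\big).$$
The function $\bar h$ is odd, increasing and $C'$-Lipschitz. When $\hat s$ disagrees with the sign of $\bar w\cdot x$, we have $|\bar w\cdot x|\le|(\bar w-\hat w/\chi_k)\cdot x|$. By (8), the excess error is at most $C'\sqrt{\varepsilon'/\Lambda_k}+o(1)$. Choose $\varepsilon'$ small. ∎

## D Proof of Theorem 9

Here $C'$ depends only on $\alpha,\nu_0,\nu_1,b,R$. Let $\mathcal T$ contain the prompt and $\nu$. Then $\mathcal L(w^\star)=\mathbb E_\nu\mathrm{Bayes}_\nu$, and in terms of the unscaled prompt,
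$$X^\top(Y-Xw^\star)/d=\nu^2S^{-1}w^\star .$$
Both $\tau$ and the probability of rescaling are exponentially small in $d$.

**The field.** The function $h(t)=\mathbb E(tZ-b)_+$ is smooth for $t>0$, and $h'(t)=(2\pi)^{-1/2}e^{-b^2/2t^2}>0$. Put $c_\nu=h\big(\sqrt{\operatorname{tr}S/d+\nu^2}\big)$.

Define $\lambda$ by $\lambda(c_\nu)=\nu^2$ for $\nu\in[\nu_0,\nu_1]$, and extend it by constants. Then $\lambda$ is $C'$-Lipschitz, and its derivative has total variation at most $C'$.

Given $w^\circ$ and $\nu$, the unscaled statistic $c$ is an average of $N$ independent sub-Gaussian variables with mean $h\big(\sqrt{\|w^\circ\|^2+\nu^2}\big)$. Together with concentration of $\|w^\circ\|^2$, this gives $\mathbb E(\lambda(c)-\nu^2)^4\le C'/d^2$.

The field
$$G(w)=X^\top(Y-Xw)/d-\lambda(c)S^{-1}w$$
satisfies the first hypothesis of Lemma A.2 with $\mu=\nu_0^2/2$. On unscaled prompts $G(w^\star)=(\nu^2-\lambda(c))S^{-1}w^\star$, and on all prompts $\|G(w^\star)\|\le C'(1+\|w^\star\|)$. Hence $\mathbb E\|G(w^\star)\|^2\le C'/d$.

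**The heads.** The first term of $G$ is computed exactly by two heads with scores $\pm(y_j-\langle w,x_j\rangle)$ and value matrices $\pm(N/d)I$.

On $[-c_{\max},c_{\max}]$, piecewise linear interpolation approximates $\lambda$ to accuracy $d^{-1/2}$. The interpolant is a combination of $O(\sqrt d)$ functions $\sigma(\langle p,[c;1]\rangle)$, with bounded $p$ and coefficients of total size at most $C'$. Taking the $B_m$ to be multiples of $S^{-1}$ gives the second term.

A random head lies within $d^{-1/2}$ of any one of these targets with probability at least $d^{-5/2}/C'$. With $M=d^3$, with probability $1-o(1)$ every target has such a head and $R_0\le d$. Assign each target's outer weights to its nearby head. This gives $\omega$ with $\|\omega\|\le C'\sqrt d$ and
$$\|F(w;\omega,\zeta^0)-G(w)\|\le C'd^{-1/2}(1+\|w\|).$$

By Lemma A.2 there is a certificate of norm at most $C'\sqrt d$ and slack at most $C'/d$. The constant $C$ in Theorem 4 is polynomial in $M,R,R_0$. So $L=T=d^{C_1}$, for a large universal $C_1$, makes the optimization error at most $1/d$ for large $d$. Since $N\asymp d$, the theorem follows. ∎
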